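\documentclass[envcountsect]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\roles}{\mathcal{R}}
\newcommand{\act}{\mathbb{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\catld}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\until}{\,\mathcal{U}\,}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\out}{\mathit{out}}
\newcommand{\paths}{\mathit{paths}}
\newcommand{\true}{\mathit{true}}

\title{Count the votes, cut the cycles: a short proof of the
  equivalence theorem for ATL with roles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Dyrkolbotn, Ka\'zmierczak, Parmann and Pedersen showed that a
  concurrent game structure with roles satisfies the same \acro{atl}
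  formulas as the ordinary concurrent game structure it describes. We
  give a short, self-contained proof that uses no fixed points. It
  needs two observations: vote counts add, and a path can be closed
  into a loop at its first repeated state. We keep the original
  setting, with memoryless strategies, finitely many agents and roles,
  finitely many actions at each state, and an arbitrary set of states.
\end{abstract}

\section{Introduction}

Alternating-time Temporal Logic (\acro{atl}) \cite{AHK02} describes
what coalitions of agents can achieve. Its usual models,
\emph{concurrent game structures} (\acro{cgs}), list a transition for
every combination of actions, and so can be exponentially large in the
number of agents. Dyrkolbotn, Ka\'zmierczak, Parmann and Pedersen
\cite{DKPP12} proposed \emph{concurrent game structures with roles}
(\acro{rcgs}), in which a transition depends only on how many agents of
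each role choose each action. Their main theorem says that an
\acro{rcgs} $S$ and its expansion into a \acro{cgs} $f(S)$ satisfy the
same \acro{atl} formulas, where strategies are memoryless in both.

The only proof known to us is the one in \cite{DKPP12}, which reappears
in \cite{PDKP13}. It translates strategies, shows that each coalition
can force the same sets of next states in both structures, and then
passes from one step to infinitely many through fixed point
characterizations of `always' and `until'. These characterizations are
quoted from the literature, and checking them for the new semantics is
left to the reader. There is something to check: as defined in
\cite{DKPP12}, the opponents of a coalition are memoryless in an
\acro{rcgs} but unrestricted in a \acro{cgs}.

We avoid the forcing sets and the fixed points by comparing one
strategy at a time. A one-line calculation shows that a strategy in
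$f(S)$ and its vote count in $S$ allow the same paths. A memoryless
opponent can copy any such path up to its first repeated state, and
this suffices for all three temporal operators. We rely on no result
from the literature.

Section~\ref{sec:sem} recalls the semantics, Section~\ref{sec:equiv}
contains the proof, and Section~\ref{sec:concl} relates it to earlier
work.

\section{Role-based semantics for ATL}
\label{sec:sem}

Formulas are generated by
\[
  \phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid
  \catld{A}\Next\phi \mid \catld{A}\Box\phi \mid
  \catld{A}\phi\until\phi ,
\]
where $p$ is a propositional letter and $A$ is a possibly empty set of
agents. We write $[n]=\{1,\dots,n\}$, and $\lambda[i]$ for the entry at
position $i\geq 0$ of a sequence $\lambda$. All definitions are those
of \cite{DKPP12}, in lighter notation.\footnote{We correct two evident
  misprints. An action may receive zero votes, as it does in the
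  examples of \cite{DKPP12}, and each step of a \acro{cgs} outcome is
  taken from the current state.}

\subsection{Concurrent Game Structures with Roles}

\begin{definition}
  An \acro{rcgs} $S=\langle\agents,R,\roles,Q,\Pi,\pi,\act,\delta\rangle$
  consists of:
  \begin{itemize}
  \item finite non-empty sets $\agents$ of agents and $R$ of roles, and
    a non-empty set $Q$ of states;
  \item a set $\Pi$ of letters and a valuation $\pi:Q\to\wp(\Pi)$;
  \item for each $q\in Q$, a division of $\agents$ into disjoint,
    possibly empty sets $\roles(q,r)$, $r\in R$; we put
    $A_{r,q}=A\cap\roles(q,r)$ for $A\subseteq\agents$;
  \item a number $\act(q,r)\geq 1$ of actions for each state $q$ and
    role $r$;
  \item for each $q\in Q$, a transition function
    $\delta_q:P(q,\agents)\to Q$.
  \end{itemize}
  Here $P(q,A)$ is the set of \emph{$A$-profiles} at $q$. Such a
  profile $F$ gives a number of votes $F(r,i)\in\{0,1,2,\dots\}$ to
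  each $r\in R$ and $i\in[\act(q,r)]$, subject to
  $\sum_i F(r,i)=|A_{r,q}|$ for every $r$.
\end{definition}

Profiles are added and compared entry by entry. For $F\in P(q,A)$ we
let
\[
  \ext(q,F)=\{F'\in P(q,\agents)\mid F'\geq F\}.
\]
This set is non-empty, since the agents outside $A$ can all vote for
action $1$.

An \emph{$A$-strategy} $\sigma$ picks a profile $\sigma(q)\in P(q,A)$ at
every state $q$. An $\agents$-strategy $\tau$ induces the computation
$\lambda_{\tau,q}$ that starts at $q$ and moves from each state $x$ to
$\delta_x(\tau(x))$. Writing $\tau\geq\sigma$ when
$\tau(x)\geq\sigma(x)$ for all $x$, the \emph{outcomes} of $\sigma$ from
$q$ are
\[
  \out_S(\sigma,q)=\{\lambda_{\tau,q}\mid
  \tau\text{ is an $\agents$-strategy and }\tau\geq\sigma\}.
\]

\subsection{Truth of Formulas}

A \emph{goal} is a set of one of the following forms, where
$X,Y\subseteq Q$:
\begin{align*}
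  \Next X &= \{\lambda\in Q^\omega\mid\lambda[1]\in X\},\\
  \Box X &= \{\lambda\in Q^\omega\mid\lambda[i]\in X\text{ for all }i\},\\
  X\until Y &= \{\lambda\in Q^\omega\mid\text{for some }i,\
    \lambda[i]\in Y\text{ and }\lambda[j]\in X\text{ for all }j<i\}.
\end{align*}

\begin{definition}\label{def:truth}
  We put $S,q\models p$ iff $p\in\pi(q)$, and read $\neg$ and $\wedge$
  classically. Let $X$ and $Y$ be the sets of states of $S$ satisfying
  $\psi$ and $\chi$. The formulas $\catld{A}\Next\psi$,
  $\catld{A}\Box\psi$ and $\catld{A}\psi\until\chi$ have the goals
  $\Next X$, $\Box X$ and $X\until Y$ respectively. Such a formula,
  with goal $G$, holds at $q$ iff $\out_S(\sigma,q)\subseteq G$ for
  some $A$-strategy $\sigma$.
\end{definition}

\section{Equivalence between RCGS and CGS}
\label{sec:equiv}

In a \acro{cgs} $M=\langle\agents,Q,\Pi,\pi,d,\delta'\rangle$, agent $a$
has $d_a(q)\geq1$ actions at $q$. The \emph{action tuples} for $A$ at
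$q$ form the set $D(q,A)=\prod_{a\in A}[d_a(q)]$, and transitions are
given by functions $\delta'_q:D(q,\agents)\to Q$. For $t\in D(q,A)$, let
$\ext(q,t)$ consist of the tuples in $D(q,\agents)$ that agree with $t$
on $A$. An $A$-strategy $s$ picks a tuple $s(q)\in D(q,A)$ at every
state. Its outcomes $\out_M(s,q)$ are all the infinite sequences from
$q$ in which each state $x$ is followed by a member of
$\delta'_x(\ext(x,s(x)))$. With these strategies and outcomes,
Definition~\ref{def:truth} gives the relation $\models_{CGS}$.

Fix an \acro{rcgs} $S$. Its translation $f(S)$ has the same agents,
states and valuation, and $d_a(q)=\act(q,r)$ for $a\in\roles(q,r)$. The
\emph{vote count} of $t\in D(q,A)$ is the $A$-profile $m_q(t)$ given by
\[
  m_q(t)(r,i)=|\{a\in A_{r,q}\mid t(a)=i\}|,
\]
and the transitions of $f(S)$ are $\delta'_q=\delta_q\circ m_q$. Every
\acro{cgs} has the form $f(S)$, because $m_q$ is a bijection when each
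agent has a role of its own.

We begin with a single step.

\begin{lemma}\label{lem:count}
  For all $q\in Q$ and $A\subseteq\agents$,
  \begin{enumerate}
  \item[(a)] $m_q(D(q,A))=P(q,A)$;
  \item[(b)] $m_q(\ext(q,t))=\ext(q,m_q(t))$ for every $t\in D(q,A)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) To obtain $F\in P(q,A)$ as a count, line up the agents of each
  $A_{r,q}$, give action $1$ to the first $F(r,1)$ of them, action $2$
  to the next $F(r,2)$, and so on.

  (b) With $B=\agents\setminus A$, we have
  \[
    m_q(\ext(q,t))=m_q(t)+m_q(D(q,B))=m_q(t)+P(q,B)=\ext(q,m_q(t)).
  \]
  The first equality holds because counts over disjoint sets of agents
  add, and the second is (a). The third holds because an
  $\agents$-profile extends $m_q(t)$ exactly when subtracting $m_q(t)$
  leaves a $B$-profile. \qed
\end{proof}

For an $A$-strategy $\sigma$ in $S$, let $\paths(\sigma,q)$ consist of
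all the infinite sequences from $q$ in which each state $x$ is followed
by a member of $\delta_x(\ext(x,\sigma(x)))$. Unlike an outcome, a path
may leave a state in different ways on different visits. The next lemma
says that this does not matter for goals.

\begin{lemma}\label{lem:cut}
  For every $A$-strategy $\sigma$ in $S$, state $q$ and goal $G$, we
  have $\out_S(\sigma,q)\subseteq G$ iff $\paths(\sigma,q)\subseteq G$.
\end{lemma}

\begin{proof}
  Every outcome is a path, which gives one direction. For the other,
  assume $\out_S(\sigma,q)\subseteq G$ and take
  $\lambda\in\paths(\sigma,q)$. Let $k\geq1$ be the first position at
  which $\lambda$ repeats a state, with $k=\infty$ if there is none.
  The states $\lambda[i]$ with $i<k$ are distinct, so we can choose an
  $\agents$-strategy $\tau\geq\sigma$ that leads from each of them to
  $\lambda[i+1]$. The outcome $\mu=\lambda_{\tau,q}$ belongs to $G$. It
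  agrees with $\lambda$ at all positions $i\leq k$ and, if $k$ is
  finite, visits no new state from position $k$ on.
  \begin{itemize}
  \item If $G=\Next X$, then $\lambda[1]=\mu[1]\in X$.
  \item If $G=X\until Y$, then $\mu$ stays in $X$ until its first visit
    to $Y$. That visit is to a new state, so it comes before position
    $k$. Hence $\lambda\in G$ too.
  \item If $G=\Box X$, let $x$ be any state on a path from $q$. Cutting
    out cycles, we may choose the path $\lambda$ above so that it
    reaches $x$ before any repetition. Then $x$ lies on $\mu$, so
    $x\in X$. \qed
  \end{itemize}
\end{proof}

\begin{theorem}\label{thm:main}
  Let $S$ be an \acro{rcgs}, $q$ a state and $\phi$ an \acro{atl}
  formula. Then $S,q\models\phi$ iff $f(S),q\models_{CGS}\phi$.
\end{theorem}

\begin{proof}
  We use induction on $\phi$, for all states at once. Letters and
  Boolean connectives are immediate. If $\phi$ begins with $\catld{A}$,
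  then by the induction hypothesis it has the same goal $G$ in both
  structures.

  Given an $A$-strategy $s$ in $f(S)$, put $\sigma(x)=m_x(s(x))$ for all
  $x\in Q$. Applying $\delta_x$ to Lemma~\ref{lem:count}(b) gives
  $\delta'_x(\ext(x,s(x)))=\delta_x(\ext(x,\sigma(x)))$, and so
  \begin{equation}\label{eq:same}
    \out_{f(S)}(s,q)=\paths(\sigma,q).
  \end{equation}
  By Lemma~\ref{lem:cut}, $\out_{f(S)}(s,q)\subseteq G$ iff
  $\out_S(\sigma,q)\subseteq G$. By Lemma~\ref{lem:count}(a), every
  $A$-strategy $\sigma$ in $S$ arises from some $s$. Thus $\phi$ has a
  witnessing strategy at $q$ in one structure iff it has one in the
  other. \qed
\end{proof}

It is tempting to stop at equation~\eqref{eq:same}. This would be enough,
for an arbitrary set $G\subseteq Q^\omega$, if the outcomes in $S$ were
defined to be $\paths(\sigma,q)$. With the definitions of
\cite{DKPP12}, however, a proof has to use the form of the goals.

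\begin{example}\label{ex:star}
  Take one agent, one role and two states, with $p$ true only at $q_0$.
  At $q_0$ the agent can stay or move to $q_1$, and at $q_1$ it must
  stay. From $q_0$, the empty coalition has just two outcomes in $S$,
  namely $q_0^\omega$ and $q_0q_1^\omega$. In $f(S)$ it also has
  $q_0q_0q_1^\omega$. So the \acro{atl}$^*$ formula
  $\catld{\emptyset}(\Next p\to\Box p)$, read with these outcomes,
  holds at $q_0$ in $S$ and fails there in $f(S)$.
\end{example}

\section{Conclusions and related work}
\label{sec:concl}

We have derived the equivalence theorem of \cite{DKPP12} directly from
the definitions. The proof also shows that a memoryless strategy
witnesses an \acro{atl} formula in $f(S)$ exactly when its vote count
does so in $S$. Example~\ref{ex:star} shows that, under the same
definitions, the theorem fails once Boolean combinations of goals are
allowed.

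The theorem and the maps $f$ and $m$ are due to Dyrkolbotn,
Ka\'zmierczak, Parmann and Pedersen \cite{DKPP12,PDKP13}.
Lemma~\ref{lem:count} condenses their two lemmas, whose proofs already
distribute and subtract votes. Writing a profile as a sum over two
disjoint coalitions is explicit in \cite{PDK14}. Lemma~\ref{lem:cut} is
a one-player instance of the familiar principle that reachability and
safety need no memory. Stopping a play at its first repeated state is a
device of Ehrenfeucht and Mycielski \cite{EM79}, studied further by
Aminof and Rubin \cite{AR14}. That restricting the opponents' strategies
can change the truth of formulas is discussed by Zhang, Song and Chen
\cite{ZSC18}. Our contribution is to combine these elementary ideas so
that the fixed point argument is no longer needed.

One could also approach the theorem through alternating bisimulation
\cite{AHKV98,LMO08} or effectivity functions \cite{GJ04}. Such a proof
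would still need a one-step comparison like Lemma~\ref{lem:count} and a
treatment of memoryless opponents like Lemma~\ref{lem:cut}. It would
then invoke a general preservation theorem, where we use only
equation~\eqref{eq:same}.

\end{document}
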